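# From the Minimum to the Median Triggering Probability: Tight Regret Bounds for Combinatorial Gaussian Process Bandits on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with probabilistically triggered arms, regret bounds for monotone Lipschitz rewards grow with $1/p^*$, where $p^*$ is the smallest non-zero triggering probability. Demirel and Tekin (2021) retain this factor under a Gaussian process prior. We determine how far correlation can remove it in the following setting. There are $m$ arms on a grid, and triggering depends on the outcomes only through those that are observed. Each super arm reaches a convex region, in which a fixed fraction $h$ of the arms is triggered with probability at least $p$. The other probabilities can be arbitrarily small.

For the squared-exponential kernel, regions of inradius at least $h^{-1}\log^2T$ grid steps, and $1/p\le m\le pT$, we show that the minimax Bayesian regret is
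$$\sqrt{mT/p}\,\exp\Big((\kappa(h)+o(1))\frac{\log N}{\log\log N}\Big),\qquad N=pmT,$$
with an explicit constant $\kappa(h)>0$ in every dimension. The lower bound holds for every policy, and ComGP-UCB attains it. For Matérn kernels, in contrast, the regret is of order $mT$. Among kernels with a radially non-increasing spectral density that satisfies a mild decay condition, we characterize those for which the regret is $o(mT)$ as the grid and the horizon grow.

## 1 INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly selects an arm and competes with the best arm. In a combinatorial bandit, it selects a set of base arms, called a super arm, and observes their outcomes. With probabilistically triggered arms (CMAB-PTA), the selected arms also set off a random collection of further arms (Chen et al., 2016). Cascading recommendations and influence maximization are the standard examples.

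The difficulty of CMAB-PTA is that an arm can affect the expected reward although it is almost never observed. For Lipschitz rewards, Wang and Chen (2017) prove an $\Omega(\sqrt{mT/p^*})$ lower bound. They remove $p^*$ under the stronger triggering probability modulated (TPM) condition, which requires rarely triggered arms to matter little. Liu et al. (2023) treat linear contexts under TPM-type conditions.

Demirel and Tekin (2021) draw the expected outcomes from a Gaussian process (GP). Their ComGP-UCB algorithm has regret $O(m\sqrt{T\log T/p^*})$ for Lipschitz rewards, and a $p^*$-free bound under TPM. The first bound does not involve the kernel. Yet a GP lets the learner infer rare arms from frequent ones, and the lower bound of Wang and Chen concerns unstructured arms. The kernel bandit lower bounds of Scarlett et al. (2017) and Ma and Scarlett (2026) involve no triggering. For the squared-exponential (SE) kernel, they exceed $\sqrt T$ only by logarithmic factors.

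In this work, we ask whether the *minimum* triggering probability can be replaced by the *median*, or by another quantile, without TPM. For the SE kernel on a fine grid it can. The price is smaller than every power of $T$ but larger than every power of $\log T$, and we find the exact constant in its exponent. For Matérn kernels the replacement is impossible. Table 1 summarizes the results.

**Table 1: Bounds for Monotone Lipschitz Rewards without TPM**

| Outcomes | Publ. | Regret |
|---|---|---|
| Unstructured | Wang and Chen (2017) | $\Omega(\sqrt{mT/p^*})$ |
| Any GP | Demirel and Tekin (2021) | $O(m\sqrt{T\log T/p^*})$ |
| SE, fixed $h$ † | Theorem 1 | $\sqrt{mT/p}\;N^{(\kappa(h)+o(1))/\log\log N}$ |
| SE, $h=(\log T)^{-a}$ † | Theorem 2 | $mT\,N^{-1/(2+4a)+o(1)}$ |
| Matérn, fixed $h,p$ † | Theorem 4 | $\Omega(mT)$ |

† Minimax Bayesian regret over the class in Definition 1, under condition (2), with $p^*$ unrestricted.

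The closest analytic work studies stable extrapolation from a fixed one-dimensional window, for analytic functions (Demanet and Townsend, 2019) and entire functions (Batenkov et al., 2019). We use their balance between truncation error and noise amplification. Kalavasis et al. (2024) use polynomial inequalities in a similar spirit to avoid density ratios in transfer learning. Here the well-observed arms form an arbitrary subset of a convex region, and this subset changes with the learner's actions. Our lower bounds must also hold on average over the GP prior, so a single hard function does not suffice.

Our tools include the inequality of Remez (1936) and its multivariate form (Brudnyi and Ganzburg, 1973); see Yomdin (2011) for discrete versions. The integral in Theorem 4 is familiar from Krein's prediction theory and from quasi-analyticity (Koosis, 1988).

Section 2 defines the problem and Section 3 recalls the algorithm. Section 4 states and proves the results, and Section 5 concludes.

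## 2 PROBLEM FORMULATION

### 2.1 Base Arm Outcomes

Partition $[0,1]^d$ into $m=M^d$ equal cubes. Their centers $x_1,\dots,x_m$ are the contexts, and we identify arms with their contexts. In round $t$, arm $i$ has outcome $Y_i(t)=\mu_i+\epsilon_{i,t}$, with i.i.d. $\mathcal N(0,\sigma^2)$ noise. Here $\mu_i=f(x_i)$, $f\sim GP(0,k)$, and
$$k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\Lambda(\omega)\,d\omega$$
for an even, positive probability density $\Lambda$. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $g(x)=\int e^{\mathrm i\omega\cdot x}\hat g(\omega)\,d\omega$ with $\|g\|_k^2=\int|\hat g|^2/\Lambda<\infty$.

We say that $k$ has *spectral order* $s$ if, for some $c_1,C_1>0$,
$$c_1e^{-C_1|\omega|^s}\le\Lambda(\omega)\le C_1e^{-c_1|\omega|^s}.$$
We then write $\theta=1-1/s$. The SE kernel $\exp(-|x-x'|^2/2\ell^2)$ has $s=2$ and $\theta=1/2$.

### 2.2 Triggering Process

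Playing $S\in\mathcal I\subseteq2^{[m]}$ triggers a random set $S'\sim D^{trig}(S,\boldsymbol Y)$ that contains $S$. Let $p_i^S$ be the probability that $i\in S'$, which may depend on $\boldsymbol\mu$. Let $\tilde S$ be the set of arms that $S$ can trigger.

**Assumption 1.** *For every $S$ and $I\subseteq[m]$, the probability $\mathbb P(S'=I\mid S,\boldsymbol Y)$ depends on $\boldsymbol Y$ only through $\boldsymbol Y_I$.*

This is the ignorability condition of Rubin (1976), and it justifies the usual GP update. It holds whenever arms are triggered one after another on the basis of outcomes already revealed.

### 2.3 Reward

The payoff is $R(S',\boldsymbol Y)$, and its expectation given $\boldsymbol\mu$ is $r(S,\boldsymbol\mu)$. We scale the Lipschitz constant to one.

**Assumption 2.** *$r(S,\cdot)$ is non-decreasing in each coordinate, and $|r(S,\boldsymbol\mu)-r(S,\boldsymbol\nu)|\le\sum_{i\in\tilde S}|\mu_i-\nu_i|$.*

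The regret is $Reg(T)=\sum_{t\le T}[\max_Sr(S,\boldsymbol\mu)-r(S(t),\boldsymbol\mu)]$. Expectations include the prior.

**Definition 1.** *Let $h\in(0,1)$, $p\in(0,1]$ and $L>0$. An instance satisfying Assumptions 1 and 2 is $(h,p,L)$-spread if there are convex bodies $A_S\subseteq[0,1]^d$, $S\in\mathcal I$, such that:*

- *$A_S$ contains $\tilde S$ and a ball of radius $L/M$;*
- *$\mathbb E[1/p_h(\boldsymbol\mu)]\le1/p$, where $p_h(\boldsymbol\mu)$ is the largest number such that, for every $S$, at least a fraction $h$ of the arms in $A_S$ have $p_i^S\ge p_h(\boldsymbol\mu)$.*

Thus $p_{1/2}$ is the smallest median triggering probability over the regions. Nothing is assumed about $p^*$. We study
$$\mathcal R(T)=\sup_{(h,p,L)\text{-spread instances}}\ \inf_{\text{policies}}\ \mathbb E[Reg(T)],$$
where a policy knows everything about the instance except $\boldsymbol\mu$.

### 2.4 Observation Model

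The learner observes $S'(t)$ and the outcomes of its arms. Let $N_i(t)$ count the observations of arm $i$ before round $t$. By Assumption 1, the triggering factors in the likelihood do not involve $\boldsymbol\mu$. The posterior is therefore the usual Gaussian one, with mean $\hat\mu_t$ and standard deviation $\hat\sigma_t\le1$.

For a linear form $u(\boldsymbol\mu)=\sum_iu_i\mu_i$, write $u(g)=\sum_iu_ig(x_i)$. The posterior standard deviation of $u(\boldsymbol\mu)$ is
$$\sup\Big\{u(g):\ \|g\|_k^2+\sigma^{-2}\sum_iN_i(t)g(x_i)^2\le1\Big\},\tag{1}$$
because the posterior covariance is the reproducing kernel for the norm in (1). In particular, $\hat\sigma_t(x_i)\le\sigma/\sqrt{N_i(t)}$.

## 3 ComGP-UCB ALGORITHM

In round $t$, the algorithm of Demirel and Tekin (2021) computes
$$\bar\mu_{t,i}=\hat\mu_t(x_i)+\sqrt{\beta_t}\,\hat\sigma_t(x_i)$$
and uses an exact oracle to play a maximizer of $r(\cdot,\bar{\boldsymbol\mu}_t)$. Except in Theorem 4, we take $2\log(mT)\le\beta_t\le O(\log(mT))$. Their schedule has this property for a fixed confidence level, with its index started at one. The algorithm does not use $h$, $p$ or the regions $A_S$.

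## 4 REGRET ANALYSIS

### 4.1 Main results

Fix $d$, $\sigma$ and $k$, and let $T\to\infty$. In Theorems 1–3, the parameters $M$, $p$ and $L$ may vary with $T$ subject to
$$1/p\le m\le pT,\qquad h^{-1}\log^2T\le L\le M/(2d).\tag{2}$$
Then $N:=pmT$ lies in $[T,T^2]$. Define
$$w(h)=1-(1-h)^{1/d},\qquad\kappa(h)=\operatorname{arccosh}\big(2/w(h)-1\big).$$

**Theorem 1.** *Let $k$ have spectral order $s>1$, fix $h\in(0,1)$, and assume (2). Then*
$$\mathcal R(T)=\sqrt{\frac{mT}p}\,\exp\Big[\Big(\frac{\kappa(h)}{2\theta}+o(1)\Big)\frac{\log N}{\log\log N}\Big].\tag{3}$$
*ComGP-UCB satisfies the upper bound on every spread instance. Moreover, for every $q\in(0,p]$, there is a spread instance with two super arms and $p^*=q$ on which every policy has expected regret at least the smaller of (3) and $(\log T)^{-d}\sqrt{mT/q}$.*

As $p^*$ decreases, growth at the rate $1/\sqrt{p^*}$ is therefore unavoidable until the level (3) is reached, and then it stops. For the SE kernel with $d=1$ and $h=1/2$, the constant in (3) is $\log(3+2\sqrt2)$ for every lengthscale.

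Let $\gamma$ be the maximum information gain from $mT$ observations, which is polylogarithmic here (Lemma 4). Taking $p$ constant and $m$ polylogarithmic shows that no policy has a bound of the form $\sqrt T\operatorname{poly}(m,\gamma,\log T)$ on spread instances.

Next, we let the fraction of reliably triggered arms vanish.

**Theorem 2.** *Let $k$ have spectral order $s>1$, let $h=(\log T)^{-a}$ for a fixed $a>0$, and assume (2). Then*
$$\mathcal R(T)=mT\,N^{-\frac{\theta}{2(a+\theta)}+o(1)},$$
*and ComGP-UCB satisfies the upper bound on every spread instance.*

For example, suppose that a seed $y$ triggers $x_i$ with probability $e^{-|x_i-y|\log^2T}$. Then $p^*$ is smaller than every power of $1/T$, so bounds that contain $1/\sqrt{p^*}$ are vacuous. On grids satisfying (2), Theorem 2 applies with $A_S=[0,1]^d$, $p=1/e$ and $a=2d+1$.

The lower bounds above use an oscillating reward. Linear rewards, of the form $r(S,\boldsymbol\mu)=\sum_ic_i^S\mu_i$ with $c_i^S\in[0,1]$, are almost as hard.

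**Theorem 3.** *Let $k$ be an SE kernel and assume (2). The lower bound of Theorem 2 holds on instances with two super arms and linear rewards. For fixed $h$, so does the lower bound in (3), with $\kappa(h)$ replaced by $\log(1/w(h))$. This constant is positive and at least $\kappa(h)-\log4$.*

Finally, we determine which kernels admit any non-trivial $p^*$-free bound. Regret $O(mT)$ is trivial, since always playing a maximizer of $r(\cdot,\boldsymbol0)$ achieves it.

**Theorem 4.** *Let $\Lambda(\omega)=e^{-W(|\omega|)}$ with $W:[0,\infty)\to\mathbb R$ non-decreasing, and suppose that $\Lambda(\omega)=O(|\omega|^{-d-\epsilon_0})$ for some $\epsilon_0>0$. Fix $h$ and $p$. Let $T,M\to\infty$ at arbitrary rates, with $L\le M/(2d)$.*

1. *If $\int_1^\infty W(\rho)\rho^{-2}d\rho=\infty$, then $\mathcal R(T)=o(mT)$.*
2. *Otherwise $\mathcal R(T)=\Omega(mT)$, even with two super arms and linear rewards.*

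Every Matérn kernel has $W(\rho)=O(\log\rho)$ and falls under the second case.

**Corollary 1.** *Let $\Lambda(\omega)\propto e^{-|\omega|^s}$, fix $h$ and $p$, and assume (2).*

- *If $s>1$, then $\mathcal R(T)=\sqrt{mT}\,T^{o(1)}$.*
- *If $s=1$, then $\mathcal R(T)=o(mT)$, but $\mathcal R(T)=\Omega(\sqrt{mT}\,T^c)$ for some $c>0$.*
- *If $0<s<1$, then $\mathcal R(T)=\Theta(mT)$.*

### 4.2 Preliminaries for the Proofs

Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. We take $T$ large. We set $a=0$ when $h$ is fixed, and for $s>1$ we put
$$n_*=\frac{\log N}{2(a+\theta)\log\log N}.$$
We have $h/d\le w(h)\le h$ and $1/w(h)\le e^{\kappa(h)}\le4/w(h)$. Hence $\kappa(h)=\log(1/h)+O(1)$.

**Chebyshev polynomials.** The degree-$n$ Chebyshev polynomial of an interval of length $w$ is bounded by one on that interval and has all its roots there. It alternates between $\pm1$ at $n+1$ extremal points, which include the endpoints. Its leading coefficient has modulus $\frac12(4/w)^n$. For the interval $[1-w,1]$, its largest modulus on $[0,1]$ is attained at $0$ and equals $\cosh(n\operatorname{arccosh}(2/w-1))$.

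**Beurling's theorem** (Koosis, 1988, Chapter VII.B). Let $\nu$ be a finite complex measure on $\mathbb R$ such that
$$\int_0^\infty\frac{-\log|\nu|([\rho,\infty))}{1+\rho^2}\,d\rho=\infty.$$
If the Fourier transform of $\nu$ vanishes on a set of positive Lebesgue measure, then $\nu=0$.

**The hard instances.** Let $z(x)$ be the sum of the coordinates of $x$, and let $\Delta=\{x\ge0:z(x)\le1\}$. This simplex contains a ball of radius $1/(2d)\ge L/M$. Let $K$ be the number of its arms. Let $E$ consist of the $\lceil hK\rceil+2$ of them with the largest $z$, and let $U$ consist of the rest. The two arms $i_+,i_-$ of $E$ with the largest $z$ are the *seeds*. They satisfy $z\ge1-2/M$.

Comparing cells with simplices shows that, for $\zeta\le1$, the number of arms with $z\le\zeta$ lies between
$$\frac m{d!}\Big(\zeta-\frac d{2M}\Big)_+^d\quad\text{and}\quad\frac m{d!}\Big(\zeta+\frac d{2M}\Big)^d.\tag{4}$$
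Since $(1-w(h))^d=1-h$, it follows that $z\ge1-w_1$ on $E$, where $w_1=w(h)+C/M$. Under (2), $w_1/w(h)\to1$.

The super arms are $S_\pm=\{i_\pm\}$, and neither triggers the other seed. In every round, two independent coins are tossed, independently of the outcomes. With probability $p$, all non-seed arms of $E$ are triggered. With probability $q\le p$, all arms of $U$ are triggered. With $A_{S_\pm}=\Delta$, the conditions on triggering in Definition 1 hold, and $p^*=q$.

Let $u$ be a linear form supported on the non-seed arms of $\Delta$, with all $|u_i|\le1$. Put $\bar u(\boldsymbol\mu)=\sum_i|u_i|\mu_i$. We use one of two rewards:
$$r(S_\pm,\boldsymbol\mu)=\tfrac12\big(\bar u(\boldsymbol\mu)\pm u(\boldsymbol\mu)\big),\tag{5}$$
$$r(S_\pm,\boldsymbol\mu)=\tfrac12\big(\bar u(\boldsymbol\mu)\pm\alpha\sin(u(\boldsymbol\mu)/\alpha)\big).\tag{6}$$
In (6), $\alpha>0$ and $u$ is supported on $U$. All partial derivatives lie in $[0,1]$, so Assumption 2 holds.

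These rewards are the expectations of the respective payoffs
$$\sum_{i\in S'}\frac{|u_i|\pm u_i}{2p_i^{S_\pm}}Y_i,\qquad\frac{\mathbb I\{U\subseteq S'\}}{2q}\Big(\bar u(\boldsymbol Y)\pm\alpha e^{\sigma^2\sum_iu_i^2/(2\alpha^2)}\sin\frac{u(\boldsymbol Y)}\alpha\Big),$$
where the seed in $S'$ determines the sign. The payoffs can be large, since the model constrains only $r$. They are functions of the feedback, so observing them gives no further information.

### 4.3 Supplemental Lemmas

The first lemma is the usual Bayesian analysis of optimism (Russo and Van Roy, 2014).

**Lemma 1.** *If $\underline\beta\le\beta_t\le\bar\beta$, then ComGP-UCB satisfies*
$$\mathbb E[Reg(T)]\le mTe^{-\underline\beta/2}+\big(1+\sqrt{\bar\beta}\big)\,\mathbb E\sum_{t\le T}\sum_{i\in\tilde S(t)}\hat\sigma_t(x_i).$$

*Proof.* By Assumption 2, $r(S,\boldsymbol\mu)\le r(S,\bar{\boldsymbol\mu}_t)+\sum_i(\mu_i-\bar\mu_{t,i})_+$ for every $S$. By the choice of $S(t)$, the regret in round $t$ is at most
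$$\sum_i(\mu_i-\bar\mu_{t,i})_++\sum_{i\in\tilde S(t)}|\bar\mu_{t,i}-\mu_i|.$$
Given the history, $\mu_i$ is Gaussian. The two types of terms have conditional means at most $e^{-\underline\beta/2}$ and $(1+\sqrt{\bar\beta})\hat\sigma_t(x_i)$, respectively. ∎

Let $E_t$ be the set of arms in $A_{S(t)}$ with $p_i^{S(t)}\ge p_h(\boldsymbol\mu)$, and let
$$\Gamma=\mathbb E\sum_{t\le T}\sum_{i\in E_t}\hat\sigma_t(x_i).$$
Recall that $\gamma$ is the maximum of $\frac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K)$ over Gram matrices $\boldsymbol K$ of at most $mT$ points of the cube. The next lemma combines the determinant argument of Srinivas et al. (2010) with the exchange of triggering probabilities for indicators used by Liu et al. (2023).

**Lemma 2.** *On a spread instance,*
$$\Gamma\le\sigma\sqrt{3\gamma mT/p}+3\gamma m/p\qquad\text{and}\qquad\Gamma\le m(1+2\sigma\sqrt T)/p.$$

*Proof.* Conditioning on $\boldsymbol\mu$ and the history gives
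$$\Gamma=\mathbb E\sum_t\sum_{i\in E_t\cap S'(t)}\hat\sigma_t(x_i)/p_i^{S(t)}.\tag{7}$$
Put $V_t=\sigma^{-2}\sum_{i\in S'(t)}\hat\sigma_t^2(x_i)$. Factor the determinant for all observations round by round, and use $\det(\boldsymbol I+\boldsymbol X)\ge1+\operatorname{tr}\boldsymbol X$ for $\boldsymbol X\succeq0$. This gives $\sum_t\log(1+V_t)\le2\gamma$, so $\sum_t\min(1,V_t)\le3\gamma$.

At most $3\gamma$ rounds have $V_t>1$, and they contribute at most $3\gamma m/p$ to (7). By the Cauchy–Schwarz inequality, the other rounds contribute at most
$$\sqrt{3\sigma^2\gamma}\,\Big(\mathbb E\sum_t\sum_{i\in E_t\cap S'(t)}\big(p_i^{S(t)}\big)^{-2}\Big)^{1/2}\le\sqrt{3\sigma^2\gamma}\,\sqrt{mT/p}.$$
The second bound follows from (7) and $\sum_{t:\,i\in S'(t)}\hat\sigma_t(x_i)\le1+2\sigma\sqrt T$. ∎

**Lemma 3** (Brudnyi and Ganzburg, 1973). *Let $F$ be a closed subset of a convex body $A$, with $\operatorname{vol}F\ge h\operatorname{vol}A$. For every $x\in A$, there is $y\in A$ such that $\{t\in[0,1]:x+t(y-x)\in F\}$ has measure at least $w(h)$.*

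*Proof.* In polar coordinates about $x$, some ray meets $F$ in a set of mass at least $h$ for the density $d\,t^{d-1}$ on $[0,1]$. A set of length $w$ has mass at most $1-(1-w)^d$. ∎

The next lemma transfers accuracy from a fraction of the arms to their whole region.

**Lemma 4.** *Let $k$ have spectral order $s>1$ and assume (2). Put $\eta=(\log T)^{-1/2}$, $\kappa'=\kappa((1-2\eta)h)$ and $\tau_n=(Cn^{-\theta})^n$ for a suitable $C$.*

*(a) $\gamma=O(\log^{d+1}T)$.*

*(b) Let $A\subseteq[0,1]^d$ be a convex body containing a ball of radius $L/M$. Suppose that $\|g\|_k\le1$, and that $|g|\le\epsilon$ on at least a fraction $(1-\eta)h$ of the arms in $A$. Then for every $n\ge1$,*
$$\max_A|g|\le e^{n\kappa'}(\epsilon+2/T)+\tau_{n+1}.$$

*Proof.* For $\|g\|_k\le1$ and $|v|\le\sqrt d$, the Cauchy–Schwarz inequality gives
$$\frac{|\partial_v^ng|}{n!}\le\frac{d^{n/2}}{n!}\Big(\int|\omega|^{2n}\Lambda\Big)^{1/2}\le\frac{C^nn^{n/s}}{n!}\le\tau_n.\tag{8}$$
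Let $n_0=\lceil\log T\rceil$, and let $Q$ be the Taylor polynomial of $g$ at the origin of degree $n_0-1$. Then $|g-Q|\le\tau_{n_0}\le1/T$ on the cube.

(a) Consider the map that evaluates $g\in\mathcal H$ at a list of at most $mT\le T^2$ points. Replacing $g$ by $Q$ changes this map by at most one in Hilbert–Schmidt norm, and gives a map of rank at most $n_0^d$. Thus the eigenvalues of the Gram matrix beyond the $n_0^d$ largest sum to at most one. Hence $2\gamma\le n_0^d\log(1+T^2/\sigma^2)+\sigma^{-2}$.

(b) Let $F=\{x\in A:|Q(x)|\le\epsilon+1/T\}$. This set contains the given arms, and $|g|\le\epsilon+2/T$ on it. It meets each line in at most $n_0$ intervals.

*From arms to volume.* Following Davenport (1951), we show that
$$\big|\#\{i:x_i\in F\}-m\operatorname{vol}F\big|\le C\frac{n_0}L\,m\operatorname{vol}A.\tag{9}$$
Rescale the grid to unit spacing, and replace counting measure by Lebesgue measure one coordinate at a time. On each line in the current direction, count and length differ by at most $n_0$.

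The mixed measure of the set of lines that meet $A$ is at most the $(d-1)$-volume of the projection of $A+[-\frac12,\frac12]^d$. That body lies in a translate of $2A$, so this measure is at most $2^{d-1}$ times the volume of the projection of $A$. The chord length of $A$ is concave on this projection and reaches at least $2L$. The projection therefore has volume at most $d\operatorname{vol}A/(2L)$. Summing over the $d$ coordinates and undoing the scaling proves (9).

Apply (9) to $F$ and to $A$ itself. Since $n_0/L\le2h/\log T$, we obtain $\operatorname{vol}F\ge(1-2\eta)h\operatorname{vol}A$.

*Interpolation.* Fix $x\in A$ and put $w'=w((1-2\eta)h)$. By Lemma 3, some $\phi(t)=g(x+t(y-x))$ with $y\in A$ satisfies $|\phi|\le\epsilon+2/T$ on a closed set $F'\subseteq[0,1]$ of measure at least $w'$.

Let $y_0,\dots,y_n$ be the Chebyshev extremal points of $[1-w',1]$. As in the classical proof of the Remez inequality, choose $t_j\in F'$ such that $F'\cap[t_j,1]$ has measure $1-y_j$. Then $0\le t_j\le y_j$ and $|t_j-t_l|\ge|y_j-y_l|$. The Lagrange weights at $0$ therefore satisfy
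$$\sum_j\prod_{l\ne j}\frac{t_l}{|t_j-t_l|}\le\sum_j\prod_{l\ne j}\frac{y_l}{|y_j-y_l|}=\cosh(n\kappa').$$
The equality follows by interpolating the Chebyshev polynomial at the points $y_j$. By (8), interpolating $\phi$ at the points $t_j$ has error at most $\tau_{n+1}$ at $0$. Since $\phi(0)=g(x)$, the claim follows. ∎

The last lemma turns one function in $\mathcal H$ into a lower bound under the whole prior.

**Lemma 5.** *In the hard instances, let $g\in\mathcal H$ satisfy $u(g)\ne0$, and put*
$$J=\|g\|_k^2+\sigma^{-2}T\sum_i\max\big(p_i^{S_+},p_i^{S_-}\big)g(x_i)^2.$$
*Let $\operatorname{sd}(u)$ be the prior standard deviation of $u(\boldsymbol\mu)$. Every policy satisfies:*

*(a) $\mathbb E[Reg(T)]\ge T\,u(g)^2/(6J\operatorname{sd}(u))$ under reward (5);*

*(b) $\mathbb E[Reg(T)]\ge T|u(g)|/(34\sqrt J)$ under reward (6) with $\alpha=|u(g)|/\sqrt{8J}$.*

*Proof.* Let $\mathcal D$ consist of the coins of all $T$ rounds, the outcomes of the arms that they trigger, and the outcomes of both seeds in all rounds. These data do not depend on the policy. Every action is a function of $\mathcal D$ and independent randomization.

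Given $\mathcal D$, the variable $u(\boldsymbol\mu)$ is Gaussian, with a variance $V$ that depends only on the coins. By (1), $V\ge u(g)^2/\hat J$, where $\hat J$ is the squared norm of $g$ in (1) with the observation counts of $\mathcal D$. Note that $\mathbb E\hat J=J$.

(a) Playing $S_\pm$ costs $\frac12(|u(\boldsymbol\mu)|\mp u(\boldsymbol\mu))$. Given the coins, $\mathbb E[u(\boldsymbol\mu)\mid\mathcal D]$ is a centered Gaussian with variance $\operatorname{sd}(u)^2-V$. The expected cost of each round is thus at least
$$\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\operatorname{sd}(u)-\sqrt{\operatorname{sd}(u)^2-V}\Big]\ge\frac{\mathbb EV}{6\operatorname{sd}(u)}.$$
Jensen's inequality gives $\mathbb EV\ge u(g)^2/J$.

(b) With probability at least $1/2$, we have $\hat J\le2J$. On this event, $X=u(\boldsymbol\mu)/\alpha$ has conditional variance at least $4$. Whatever its conditional mean,
$$\mathbb E[|\sin X|\mid\mathcal D]\ge\mathbb E[\sin^2X\mid\mathcal D]\ge\tfrac12(1-e^{-8}),\qquad\big|\mathbb E[\sin X\mid\mathcal D]\big|\le e^{-2}.$$
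Playing $S_\pm$ costs $\frac\alpha2(|\sin X|\mp\sin X)$, whose conditional mean is then at least $\alpha/6$. Hence $\mathbb E[Reg(T)]\ge T\alpha/12$. ∎

In (b) the regret never exceeds $T\alpha$. It is therefore at least $T\alpha/24$ with probability at least $1/24$, so this lower bound also limits high-probability guarantees.

### 4.4 Proof of Theorems 1 and 2

**Upper bound.** Let $K_t$ be the number of arms in $A_{S(t)}$, so that $|E_t|\ge hK_t$. Put
$$\epsilon_t=\frac1{\eta hK_t}\sum_{i\in E_t}\hat\sigma_t(x_i).$$
By Markov's inequality, at least $(1-\eta)hK_t$ arms of $E_t$ have $\hat\sigma_t\le\epsilon_t$. Every $g$ feasible in (1) has $\|g\|_k\le1$ and $|g(x_i)|\le\hat\sigma_t(x_i)$. Applying Lemma 4(b) and taking the supremum over $g$ gives
$$\hat\sigma_t(x_i)\le e^{n\kappa'}(\epsilon_t+2/T)+\tau_{n+1}\qquad\text{for all }i\in\tilde S(t).$$
Summing over arms and rounds,
$$\mathbb E\sum_t\sum_{i\in\tilde S(t)}\hat\sigma_t(x_i)\le e^{n\kappa'}\Big(\frac\Gamma{\eta h}+2m\Big)+mT\tau_{n+1}.$$
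By (2), $m/p\le\sqrt{mT/p}=mT/\sqrt N$. Lemmas 1, 2 and 4(a) now yield
$$\mathbb E[Reg(T)]\le(\log T)^C\,mT\big(e^{n\kappa'}N^{-1/2}+\tau_{n+1}\big).\tag{10}$$

Fix $\delta>0$ and take $n=\lceil(1+\delta)n_*\rceil$. Then $\tau_{n+1}\le N^{-\theta/(2(a+\theta))}$ for large $T$. If $h$ is fixed, then $\kappa'\to\kappa(h)$ and $(\log T)^C=e^{o(n)}$. If $a>0$, then $\kappa'=a\log\log N+O(1)$, so
$$e^{n\kappa'}=N^{(1+\delta)a/(2(a+\theta))+o(1)}.$$
Since $\delta$ is arbitrary, (10) proves both upper bounds.

**Lower bound.** Let $P$ be the degree-$n$ Chebyshev polynomial of $[1-w_1,1]$, with its sign chosen so that $P(0)>0$. Put $\kappa_1=\operatorname{arccosh}(2/w_1-1)$. The degree chosen below satisfies $n\to\infty$ and $n=O(\log T)$. Write $z=z(x)$ and $\operatorname{sinc}y=\sin(y)/y$, and let $x^{(j)}$ be the coordinates of $x$. Define
$$g(x)=P(z)\,\operatorname{sinc}^n(n^{-\theta}z)\prod_{j=1}^d\operatorname{sinc}(x^{(j)}).$$

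*Norm of $g$.* For real $z$, we have $|P(z)|\le(4(1+|z|)/w_1)^n$ and $(1+|z|)|\operatorname{sinc}(n^{-\theta}z)|\le2n^\theta$. Thus $\|g\|_{L^2}\le C(8n^\theta/w_1)^n$.

Multiplication by a polynomial does not enlarge Fourier support. Hence $\hat g$ is supported in the ball of radius $\sqrt d(n^{1/s}+1)$, on which $\Lambda\ge C^{-n}$. By Plancherel's theorem, for a constant $C_2\ge2$,
$$\|g\|_k\le(C_2n^\theta/h)^n.$$
Choose the largest $n$ for which the right-hand side is at most $\sqrt N$. Taking logarithms gives $n=(1+o(1))n_*$.

*Values of $g$.* We have $|g|\le1$ on $E$ and $|g|\le e^{n\kappa_1}$ on $\Delta$. Since $T\le N$,
$$J\le C\big(N+qmTe^{2n\kappa_1}\big).$$
Let $u$ be the sum over the arms with $z\le1/n$. These arms lie in $U$, and by (4) there are at least $cmn^{-d}$ of them. The roots of $P$ are at least $1-w_1\ge c$, so on these arms
$$P(z)\ge P(0)\Big(1-\frac1{n(1-w_1)}\Big)^n\ge ce^{n\kappa_1}.$$
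The product of the remaining factors of $g$ is at least $c$ there. Hence $u(g)\ge cmn^{-d}e^{n\kappa_1}$.

Lemma 5(b) now gives, for every policy,
$$\mathbb E[Reg(T)]\ge cn^{-d}\min\Big\{\sqrt{mT/p}\;e^{n\kappa_1},\ \sqrt{mT/q}\Big\}.\tag{11}$$
For fixed $h$, we have $\kappa_1\to\kappa(h)$ and $n=o(\log T)$, which completes Theorem 1. For $a>0$, we have $e^{n\kappa_1}=N^{a/(2(a+\theta))+o(1)}$, and taking $q$ small completes Theorem 2. ∎

The derivation of (11) also applies when $s=1$ and $h$ is fixed. Then $\theta=0$ and $n=\Theta(\log N)$, so $e^{n\kappa_1}\ge N^c$. Together with Theorems 1 and 4, this proves Corollary 1.

### 4.5 Proof of Theorem 3

Lemma 5(a) is useful only when $u$ has small prior variance. We achieve this by taking $u$ to be a high-order divided difference.

Put $G(x)=e^{-|x|^2/2\ell^2}$ and $b=\ell\sqrt d$, so that $k(x,x')=G(x)G(x')e^{x\cdot x'/\ell^2}$. Expand the exponential in orthonormal coordinates of which the first is $z/\sqrt d$. This shows that $\|Gz^j\|_k\le b^j\sqrt{j!}$.

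**The function.** Let $g=G\cdot P(z)$, with $P$ as above. The roots of $P$ lie in $[0,1]$, and $\binom nj\sqrt{(n-j)!}\le\sqrt{n!}\,n^{j/2}/j!$. Therefore
$$\|g\|_k\le(4/w_1)^n\sum_j\binom njb^{n-j}\sqrt{(n-j)!}\le Z_n:=(4b/w_1)^n\sqrt{n!}\,e^{\sqrt n/b}.$$
Choose the smallest $n$ with $Z_n\ge\sqrt N$. Then $n=(1+o(1))n_*$ and $Z_n\le C\sqrt{nN}/h$. Since $|g|\le1$ on $E$, a small enough $q$ gives $J\le CZ_n^2$.

**The linear form.** Start with the Chebyshev extremal points $y_0<\dots<y_n$ of $[0,1-2/n]$. Round each consecutive gap up to a multiple of $d/M$, obtaining $0=t_0<\dots<t_n$. By (2), $n^2=o(M)$, so $t_n\le1-3/(2n)$.

Put $\lambda_j=\prod_{l\ne j}(t_j-t_l)^{-1}$. Rounding does not decrease distances, so
$$\sum_j|\lambda_j|\le\sum_j\prod_{l\ne j}|y_j-y_l|^{-1}=\frac12\Big(\frac4{1-2/n}\Big)^n\le C4^n.$$
The equality is the divided-difference formula for the leading coefficient of the Chebyshev polynomial.

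Let $v=(1/d,\dots,1/d)$. There are $m_0\ge cmn^{-d}$ arms $x$ with $z(x)\le1/n$. For each of them, the points $x+t_jv$ are arms with $z\le1-1/(2n)$, so they are non-seed arms of $\Delta$. Summing over these $x$, define
$$u(\phi)=c_04^{-n}\sum_x\sum_{j=0}^n\lambda_j\,(\phi/G)(x+t_jv).$$
Each arm occurs at most once for each $j$, so a small constant $c_0$ ensures that $|u_i|\le1$. For $\phi=g$, the inner sum is the leading coefficient of $P$. Thus
$$|u(g)|=\tfrac12c_0m_0w_1^{-n}.$$

**The prior variance.** Differentiating the covariance $e^{x\cdot x'/\ell^2}$ of $f/G$ gives, on $\Delta$,
$$\operatorname{Var}\big(\partial_v^n(f/G)(x)\big)=\frac{n!}{b^{2n}}\,e^{|x|^2/\ell^2}\sum_j\binom nj\frac{(z/b)^{2j}}{j!}\le C\frac{n!}{b^{2n}}e^{2\sqrt n/b},$$
where we used $\binom nj\le n^j/j!$. By the Hermite–Genocchi formula, an $n$th divided difference is $1/n!$ times an average of $n$th derivatives. Minkowski's inequality therefore yields
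$$\operatorname{sd}(u)\le C\,\frac{c_0m_0e^{\sqrt n/b}}{(4b)^n\sqrt{n!}}\le Ce^{2\sqrt n/b}\,\frac{|u(g)|}{Z_n}.$$
By Lemma 5(a), and since $1/h=e^{o(n)}$,
$$\mathbb E[Reg(T)]\ge cTe^{-2\sqrt n/b}\frac{|u(g)|}{Z_n}\ge\sqrt{mT/p}\;w_1^{-n}e^{-o(n)}.$$
Substituting $n=(1+o(1))n_*$ with $\theta=1/2$ proves both claims. ∎

### 4.6 Proof of Theorem 4

**Divergent integral.** We first prove the following claim. For every $\delta\in(0,1)$, there is $\epsilon>0$ such that, for all large $M$,
$$\|g\|_k\le1\ \text{ and }\ |g|\le\epsilon\text{ at }\delta m\text{ or more arms}\quad\Longrightarrow\quad\max_{[0,1]^d}|g|\le\delta.\tag{12}$$

Suppose that the claim fails, and take counterexamples with $\epsilon\to0$ and $M\to\infty$. The unit ball of $\mathcal H$ is weakly compact and equicontinuous. Hence a subsequence converges uniformly on the cube to some $g$ with $\|g\|_k\le1$, and $|g(x)|\ge\delta$ at some point $x$.

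For every $\epsilon'>0$, the set $\{|g|\le\epsilon'\}$ eventually contains at least $\delta m$ grid cells. So the zero set of $g$ in the cube has volume at least $\delta$. By Lemma 3, some function $t\mapsto g(x+tv)$ with $|v|\le\sqrt d$ vanishes on a set of positive measure.

This function is the Fourier transform of the image $\nu$ of $\hat g(\omega)d\omega$ under $\omega\mapsto\omega\cdot v$. The decay condition makes $\Lambda^{1-2c}$ integrable for a small $c>0$. Since $W$ is non-decreasing,
$$|\nu|([\rho,\infty))\le\Big(\int_{|\omega|\ge\rho/\sqrt d}\Lambda\Big)^{1/2}\le Ce^{-cW(\rho/\sqrt d)}.$$
Beurling's theorem gives $\nu=0$, contradicting $g(x)\ne0$. This proves (12).

It follows that in every round,
$$\sum_{i\in\tilde S(t)}\hat\sigma_t(x_i)\le\frac{2\delta m}h+\frac1{\epsilon\delta}\sum_{i\in E_t}\hat\sigma_t(x_i).\tag{13}$$
There are three cases.

- If $|E_t|<2\delta m$, then $|\tilde S(t)|\le2\delta m/h$.
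- If at least $\delta m$ arms have $\hat\sigma_t\le\epsilon$, then (1) and (12) give $\hat\sigma_t\le\delta$ at every arm.
- Otherwise, at least $\delta m$ arms of $E_t$ have $\hat\sigma_t>\epsilon$, and the last term of (13) is at least $m$.

Run ComGP-UCB with a constant $\beta_t=\beta$. The second bound of Lemma 2 gives $\Gamma=o(mT)$, uniformly over spread instances. By Lemma 1 and (13),
$$\limsup\frac{\mathcal R(T)}{mT}\le e^{-\beta/2}+(1+\sqrt\beta)\frac{2\delta}h.$$
Let $\delta\to0$ and then $\beta\to\infty$.

**Convergent integral.** We use the classical infinite convolution of Ingham (1934) to find a compactly supported element of $\mathcal H$. For $j\ge1$, let $\rho_j=\inf\{\rho\ge1:W(\rho)\ge j\}$. Then
$$\sum_j\frac1{\rho_j}=\int_1^\infty\frac{\#\{j:\rho_j<\rho\}}{\rho^2}\,d\rho\le\int_1^\infty\frac{W(\rho)_+}{\rho^2}\,d\rho<\infty.$$
Let $X_j$ be independent and uniform on $[-e\sqrt d/\rho_j,\,e\sqrt d/\rho_j]^d$. Let $\phi$ be the density of $\sum_{j\ge j_0}X_j$.

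If $|\omega|\ge1$ and $j_0\le j\le W(|\omega|)$, then $\rho_j\le|\omega|$, so the characteristic function of $X_j$ has modulus at most $1/e$ at $\omega$. Hence $|\hat\phi(\omega)|\le Ce^{j_0}\Lambda(\omega)$ for $|\omega|\ge1$. Thus $\phi$ is continuous and belongs to $\mathcal H$.

Fix $j_0$ so large that a translate $g$ of $\phi$ is supported in the interior of $\{x\ge0:z(x)\le1-w(h)\}$. For large $M$, this $g$ vanishes on $E$. Take $u(\boldsymbol\mu)=\sum_{i\in U}\mu_i$ and $q=1/(mT)$. Then $u(g)/m\to\int g=1$, $\operatorname{sd}(u)\le m$ and $J\le C$. Lemma 5(a) gives $\mathbb E[Reg(T)]\ge cmT$ for every policy. ∎

Some refinement of the grid is necessary in all our upper bounds. On a fixed grid with $U\ne\emptyset$, the Gram matrix is nonsingular, so some $g\in\mathcal H$ equals zero on $E$ and one on $U$. Lemma 5(a) with $q=1/T$ then gives regret linear in $T$, even for the SE kernel.

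## 5 CONCLUSION

We determined how far the $1/p^*$ factor of Demirel and Tekin (2021) can be improved for spread instances on fine grids. For the SE kernel, a quantile can replace the minimum at a price of $\exp(\Theta(\log T/\log\log T))$. No policy can lower the constant in this exponent, and ComGP-UCB attains it. For Matérn kernels, no non-trivial $p^*$-free bound exists on this class.

Two questions remain. For linear rewards and the SE kernel, our bounds locate the constant only within an interval of length at most $\log4$. For spectral order $s=1$, the price is polynomial, but we have not determined its exponent.
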